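\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cZ{\mathcal{Z}}
\def\bF{\mathbf{F}}
\def\bV{\mathbf{V}}
\def\bY{\mathbf{Y}}
\def\bk{\mathbf{k}}
\def\lan{\langle}
\def\ran{\rangle}
\def\dint{\textup{d}}
\def\tld{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title[Four moments theorems with prescribed marginals]{Four moments theorems with prescribed marginals\\ on Gaussian and Poisson chaoses}
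\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F$ be a Gaussian or Poisson multiple integral of order $q$ with a finite moment of some order larger than four. It is shown that $F$ is, in distribution, the first coordinate of a finite random vector $\bY$ which obeys a four moments theorem. That is, vectors of Gaussian or Poisson integrals of certain fixed orders (at most $q+3$, and not all equal) converge in distribution to $\bY$ as soon as their mixed moments up to order four converge to those of $\bY$. Such sequences of Poisson integrals always exist, and the dimension and the orders depend only on $q$. A second theorem concerns matrices with entries in a single Poisson chaos and centred Wishart limits of size at least two. Here four moments suffice without any condition on the kernels, although this is false for Gamma limits.
\end{abstract}

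\maketitle

\section{Introduction}

For multiple stochastic integrals, a few moments can decide convergence in distribution. The model result is due to Nualart and Peccati \cite{NuP}: normalized elements of a fixed Gaussian chaos are asymptotically normal exactly when their fourth moments tend to $3$. Peccati and Tudor \cite{PTu} extended this to vectors of integrals of different orders, and Nourdin and Peccati \cite{NP09} found a version for Gamma limits, which involves the third moment as well. Within the second Gaussian chaos, finitely many cumulants control convergence to any quadratic form of finite rank \cite{APP,NPo}.

On a Poisson chaos the normal case is settled \cite{DP1,DVZ}, and Poisson limits are treated in \cite{Z2} under a lattice condition. Continuing \cite{PTh}, Fissler and Th\"ale \cite{FT} asked whether four moments also force a Gamma limit, and obtained conditional results for the orders two and four. D\"obler and Peccati \cite{DP1} covered all orders under the assumption that the jumps are asymptotically negligible. Milesis and Zheng \cite{MZ} recently showed that no finite number of moments can replace this assumption.

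Each of these results uses a special property of its target. This raises the question of how special a law must be in order to obey a four moments theorem. We show that, for random vectors, the property places essentially no restriction on a marginal. Our main result, Theorem \ref{thm:main}, completes \emph{any} Gaussian or Poisson multiple integral having more than four moments to a finite vector which obeys a four moments theorem. The number and the orders of the added coordinates depend only on the order of the integral. The kernel is arbitrary, so that a bounded number of moments determines an arbitrary infinite-dimensional object. Consequently, a description of all vectors with a four moments theorem would have to contain a description of all such integrals.

The closest result we know belongs to another field. Lov\'asz and Szegedy \cite{LS} studied graph limits that are determined by finitely many subgraph densities, and Cooper, Kr\'al' and Martins \cite{CKM} proved that every graph limit is part of such a limit. From \cite{CKM} we take the idea of storing infinitely many digits in one real parameter and decoding them by finitely many constraints. The constraints available here are different, and they have to control the noise as well as the kernels.

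The vectors in Theorem \ref{thm:main} are long and mix different orders. For the problem of \cite{FT} with an integer parameter there is a much smaller completion inside a single chaos. Theorem \ref{thm:wishart} shows that the four moments theorem becomes true on every Poisson chaos, with no side condition, once the Gamma law is replaced by a Wishart law of size at least two.

Section \ref{sec:prelim} collects background material. The results are stated in Section \ref{sec:results} and applied to Gamma laws and $U$-statistics in Section \ref{sec:appl}. Sections \ref{sec:proof} and \ref{sec:wishart} contain the proofs of the two theorems.

\section{Preliminaries}\label{sec:prelim}

General references for this section are \cite{LP} and \cite{NPbook}.

\subsection{Noises and multiple integrals}

Let $\cZ$ be a Polish space with a non-atomic $\sigma$-finite measure $\mu$ and a Borel partition $\cZ=\cZ_G\cup\cZ_P$. We write $\chi$ for the indicator of $\cZ_P$. A \emph{noise} consists of a centred Gaussian measure on $\cZ_G$ and an independent compensated Poisson measure on $\cZ_P$, both with control $\mu$. It is \emph{Gaussian} if $\cZ_P=\emptyset$ and \emph{Poisson} if $\cZ_G=\emptyset$.

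We denote by $I_p(f)=I_p(\tld f)$ the multiple integral of $f\in L^2(\mu^p)$, where $\tld f$ is the symmetrization of $f$. The chaos $W_p$ is the range of $I_p$, and $J_p$ is the orthogonal projection onto it. Different chaoses are orthogonal, and $\EE[I_p(f)^2]=p!\|\tld f\|^2$. Norms without a subscript are $L^2$-norms.

For random variables we put $L^{4+}=\bigcup_{r>4}L^r$ and $L^{\infty-}=\bigcap_{r<\infty}L^r$. If $X\in L^r$, $r\ge2$, has a finite chaos expansion, then every $J_kX$ belongs to $L^r$. Indeed, by Mehler's formula the operators $\sum_ke^{-kt}J_k$ are contractions of $L^r$, and $J_kX$ is a linear combination of finitely many of them applied to $X$.

\subsection{Contractions and the multiplication formula}

For symmetric $f\in L^2(\mu^p)$, $g\in L^2(\mu^{p'})$ and $0\le\ell\le r\le p\wedge p'$ let
\[
f\star_r^\ell g(z,x,y)=\chi(z_1)\cdots\chi(z_{r-\ell})\int_{\cZ^\ell}f(w,z,x)\,g(w,z,y)\,\mu^\ell(\dint w),
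\]
where $z\in\cZ^{r-\ell}$, $x\in\cZ^{p-r}$ and $y\in\cZ^{p'-r}$. Its symmetrization is $f\,\tld\star_r^\ell g$.

\begin{lemma}[Multiplication formula]\label{lem:mult}
If $I_p(f),I_{p'}(g)\in L^4$, then for all $k\ge0$,
\[
J_k\big(I_p(f)I_{p'}(g)\big)=I_k\bigg(\sum_{r+\ell=p+p'-k}r!\binom pr\binom{p'}r\binom r\ell f\,\tld\star_r^\ell g\bigg),
\]
and the kernel on the right is square-integrable.
\end{lemma}

\begin{proof}
The Gaussian case is classical, and the Poisson case is \cite[Theorem 2.2]{DP2}. In general, fix an orthonormal basis of $L^2(\cZ_G)$ and condition on the Poisson measure and the first $K$ Gaussian coordinates. Each factor becomes a finite sum of products of a Hermite polynomial and a Poisson integral in $L^4$, for which the formula follows from the two pure cases. As $K\to\infty$, the conditional expectations converge in $L^4$, so the kernels on the left converge in $L^2$. By the Cauchy-Schwarz inequality, the contractions on the right converge in $L^1(B^k)$ whenever $\mu(B)<\infty$.
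\end{proof}

Counting permutations as in \cite[Section 5.2]{FT} gives, for symmetric kernels of order $p$,
\begin{equation}\label{eq:top}
(2p)!\,\lan f_1\,\tld\star_0^0f_2,f_3\,\tld\star_0^0f_4\ran=(p!)^2\sum_{r=0}^p\binom pr^2\lan f_1\star_r^rf_3,f_4\star_r^rf_2\ran .
\end{equation}

\subsection{Kernels of order two}

We identify a symmetric $A\in L^2(\mu^2)$ with a Hilbert-Schmidt operator. Products and powers are operator products, and $A\circ A'=AA'+A'A$. For integrals in $L^4$, Lemma \ref{lem:mult} yields
\begin{align}
J_1\big(I_2(A)I_1(h)\big)&=2I_1(Ah),\label{eq:Ah}\\
J_2\big(I_2(A)I_1(h)\big)&=I_2\big((\chi(x)h(x)+\chi(y)h(y))A(x,y)\big),\label{eq:mulh}\\
J_2\big(I_2(A)I_2(A')\big)&=2I_2(A\circ A'+A\star_2^0A').\label{eq:AA}
\end{align}
Let $\partial_A$ be the bounded self-adjoint operator on $W_p$ given by
\[
\partial_AI_p(g_1\otimes\cdots\otimes g_p)=\sum_{i=1}^pI_p(g_1\otimes\cdots\otimes Ag_i\otimes\cdots\otimes g_p).
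\]
We call $A$ \emph{admissible} if it vanishes on $\cZ_P^2$ and $I_2(A)\in L^{\infty-}$. In this case
\begin{equation}\label{eq:partial}
J_p\big(I_2(A)X\big)=2\,\partial_AX,\qquad X\in W_p\cap L^4 .
\end{equation}

\section{Four moments theorems}\label{sec:results}

\subsection{Gamma limits on a Poisson chaos}

We first recall the one-dimensional situation. The centred Gamma law $\overline\Gamma_\nu$, $\nu>0$, is the law of $2X-\nu$, where $X$ is Gamma distributed with shape $\nu/2$ and rate one. For a Poisson noise and $X\in W_q\cap L^4$ put
\[
\rho(X)=\frac1q\int_\cZ\EE[(D_z^+X)^4]\,\mu(\dint z),
\]
where $D_z^+X$ is the change of $X$ caused by adding a point at $z$.

\begin{theorem}[see Theorem 1.7 in \cite{DP1} and Theorems 1.2 and 1.4 in \cite{MZ}]\label{thm:known}
Let $F_n\in L^4$ be Poisson integrals of order $q$ with variance $2\nu$. If $\EE[F_n^4]-12\EE[F_n^3]\to12\nu^2-48\nu$ and $\rho(F_n)\to0$, then $F_n$ converges in distribution to $\overline\Gamma_\nu$. On the other hand, there is a double Poisson integral which has the first four moments of $\overline\Gamma_\nu$, but a different law.
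\end{theorem}

\subsection{Prescribed marginals}

\begin{definition}
Let $\bY=(Y_1,\ldots,Y_d)$ have finite fourth moments and fix orders $q_1,\ldots,q_d\ge1$. For each $n$, let $\bF_n$ be a vector with coordinates $F_{n,i}\in W_{q_i}\cap L^4$, where the noise is arbitrary and may depend on $n$. The sequence $(\bF_n)$ \emph{matches} $\bY$ if
\[
\lim_{n\to\infty}\EE[P(\bF_n)]=\EE[P(\bY)]\quad\text{for all polynomials $P$ of degree at most four.}
\]
We say that $\bY$ \emph{obeys a four moments theorem} for these orders if every matching sequence converges in distribution to $\bY$.
\end{definition}

\begin{theorem}[Four moments theorem with prescribed marginals]\label{thm:main}
Fix $q_1,\ldots,q_m\ge1$ and put $q=\max_{i\le m}q_i$. There are $d\ge m$ and $q_{m+1},\ldots,q_d\in\{1,\ldots,q+3\}$ with the following property. Let $F_i\in W_{q_i}\cap L^{4+}$, $1\le i\le m$, be integrals with respect to a common Gaussian or Poisson noise. Then there are a noise and a vector $\bY$ with coordinates $Y_i\in W_{q_i}\cap L^{4+}$, $1\le i\le d$, such that
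\begin{enumerate}[(a)]
\item $(Y_1,\ldots,Y_m)$ has the same distribution as $(F_1,\ldots,F_m)$;
\item $\bY$ obeys a four moments theorem for the orders $q_1,\ldots,q_d$;
\item $\bY$ is matched by a sequence of vectors of Poisson integrals.
\end{enumerate}
If the $F_i$ are Gaussian integrals, then so are all the $Y_i$.
\end{theorem}

\begin{remark}
If the fourth powers of the coordinates are uniformly integrable, convergence in distribution implies matching, so that the two properties are equivalent for $\bY$. For Gaussian integrals, this integrability and the assumption $F_i\in L^{4+}$ are automatic by hypercontractivity.
\end{remark}

\begin{remark}
The coordinates of $\bY$ have different orders. In the Poisson case the added ones involve an independent Gaussian measure, and part (c) ensures that the statement is not empty on the Poisson space. The theorem is qualitative. The kernels of the $F_i$ are stored in the digits of finitely many covariances of $\bY$, which is why a count of dimensions gives no contradiction.
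\end{remark}

\subsection{Wishart limits on a single Poisson chaos}

For integers $k,\nu\ge1$ and independent standard Gaussian vectors $g_1,\ldots,g_\nu$ in $\mathbb R^k$, the centred Wishart matrix is $\bV=\sum_{j=1}^\nu(g_jg_j^{\mathsf T}-\mathrm{Id})$. Its diagonal entries have the law $\overline\Gamma_\nu$.

\begin{theorem}[Four moments theorem for Wishart limits]\label{thm:wishart}
Fix integers $k\ge2$ and $\nu\ge1$. Let $q\ge1$ and let $\bF$ be a symmetric $k\times k$ matrix of Poisson integrals in $W_q\cap L^4$. Suppose that the mixed moments up to order four of the entries of $\bF$ and of $\bV$ differ by at most $\delta\le1$. Then, for symmetric $\xi$ with $\tr\xi^2=1$ and for $t\ge0$,
\[
\rho(\tr\xi\bF)\le C\delta\qquad\text{and}\qquad\big|\EE[e^{it\tr\xi\bF}]-\EE[e^{it\tr\xi\bV}]\big|\le C\sqrt\delta\,(t^2+t^3),
\]
where $C$ depends only on $k$ and $\nu$. In particular, a sequence of such matrices, even of varying orders, converges in distribution to $\bV$ if its mixed moments up to order four converge to those of $\bV$.
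\end{theorem}

By Theorem \ref{thm:known}, the statement fails for $k=1$. This fits L\'evy's observation \cite{Levy} that Wishart laws of size at least two, unlike Gamma laws, are not infinitely divisible. For vectors of independent Gamma limits on a Gaussian chaos, see \cite{NR}.

\begin{remark}\label{rem:example}
The moment condition can be met for every even $q$. Let $\Phi_{j,i}$ be independent random vectors in $\mathbb R^k$ with independent coordinates, each a product of $q/2$ independent centred Poisson variables of variance one. The entries of $n^{-1}\sum_{j\le\nu}\sum_{i\ne i'\le n}\Phi_{j,i}\Phi_{j,i'}^{\mathsf T}$ lie in $W_q$ and are bounded in every $L^r$. The matrix converges in distribution to $\bV$ by the central limit theorem and the law of large numbers.
\end{remark}

\section{Application to Gamma laws and $U$-statistics}\label{sec:appl}

\subsection{Gamma laws}

If $\nu$ is an integer, Theorem \ref{thm:wishart} with $k=2$ adds two coordinates to $\overline\Gamma_\nu$ and yields a four moments theorem on every even Poisson chaos. Theorem \ref{thm:main} covers all parameters.

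\begin{corollary}
There are orders $q_1=1$ and $q_2,\ldots,q_d\le4$ such that, for every $\nu>0$, the law $\overline\Gamma_\nu$ is the first marginal of a vector which obeys a four moments theorem for these orders and is matched by Poisson integrals. The same holds for every centred infinitely divisible law without Gaussian part that has a finite moment of some order larger than four.
\end{corollary}

\begin{proof}
Such a law is that of the Poisson integral $I_1(f)$ with $f(x,s)=x$, where the control is the product of the L\'evy measure and the uniform distribution on $[0,1]$.
\end{proof}

\subsection{$U$-statistics}

A Poisson $U$-statistic of order $q$ is the sum of a symmetric kernel in $L^1(\mu^q)$ over all $q$-tuples of distinct points of a Poisson measure. If it is square-integrable, it belongs to $W_0\oplus\cdots\oplus W_q$, see \cite{RS}. If, in addition, the kernel integrates to zero in each variable, it belongs to $W_q$. For matrices of such completely degenerate statistics, Theorem \ref{thm:wishart} is a non-central de Jong theorem with no negligibility condition. Without degeneracy we obtain the following.

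\begin{corollary}
Let $U\in L^{4+}$ be a Poisson $U$-statistic of order $q$. Then $U-\EE[U]$ is distributed as $Y_1+\cdots+Y_q$, where $\bY$ satisfies (b) and (c) of Theorem \ref{thm:main} and has a dimension depending only on $q$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $J_1U,\ldots,J_qU\in L^{4+}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Strategy of the proof}

Four moments transfer every quadratic relation between the coordinates of $\bY$ to a matching sequence. By the multiplication formula, such relations express identities between operators. We use finitely many of them to find, inside every matching sequence, an approximate copy of the whole noise of $\bY$ and of some infinite sequences of signs (Proposition \ref{prop:base}). Once this copy is available, unique solutions of linear equations are transferred too (Lemma \ref{lem:linear}). Finally, we write down linear equations which read the signs as instructions and compute the kernels of the $F_i$.

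\subsection{The noise of the limit}

Equip $\cZ_*=(0,2)$ with the infinite measure $\frac2\pi x^{-2}\sqrt{x(2-x)}\,\dint x$, and define
\begin{equation}\label{eq:cheb}
h_{-1}=0,\qquad h_0(x)=x,\qquad h_{k+1}(x)=2(1-x)h_k(x)-h_{k-1}(x).
\end{equation}
Then $h_k(x)/x$ is the $k$th Chebyshev polynomial of the second kind, evaluated at $1-x$. Hence $(h_k)_{k\ge0}$ is an orthonormal basis of $H_*=L^2(\cZ_*)$, it spans the polynomials vanishing at $0$, and $|h_k|\le2(k+1)$. All infinite non-atomic $\sigma$-finite measures on Polish spaces are isomorphic modulo null sets. After enlarging the underlying space if necessary, we may thus assume that the $F_i$ are integrals over $\cZ_*$. According to the type of their noise, we speak of the Gaussian or the Poisson case.

We add $q+1$ unit intervals carrying an independent Gaussian measure, so that $L^2(\mu)=H_*\oplus H_0\oplus\cdots\oplus H_q$. Choose orthonormal bases $(e_k^a)_{k\ge0}$ of the $H_a$ and put $N_k^a=I_1(e_k^a)$. Define operators on $H_a$, extended by zero, by
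\[
\sigma_ae^a_k=e^a_{k+1},\qquad D_ae^a_k=2^{-k}e^a_k,\qquad S_a=\sigma_aD_a+D_a\sigma_a^* .
\]
Since $2D_a\sigma_a=\sigma_aD_a$, we have
\begin{equation}\label{eq:alpha}
\alpha_a:=\tfrac23(2S_aD_a-D_aS_a)=\sigma_aD_a^2 .
\end{equation}
Further let
\[
D_\Sigma=D_0+\cdots+D_q,\qquad L=\sum_{k\ge0}2^{-k}(h_k\otimes e_k^0+e_k^0\otimes h_k).
\]
A \emph{sign operator} is an operator $\beta$ on $H_0$ with $\beta e_k^0=\beta_ke^0_k$ and $\beta_k\in\{-1,1\}$. We fix finitely many of them, to be specified in Section \ref{sec:decode}, and associate with each the kernel $B=\beta D_0$. The kernels $D_a$, $S_a$, $B$ and $L$ are admissible. For $L$ this follows from $\|I_1(h_k)\|_r=O(k+1)$, which holds for each $r$.

\subsection{Preparatory steps}

A \emph{list} is a finite vector $\bY$ of integrals with respect to this noise, each belonging to $W_p\cap L^{4+}$ for a specified $p\ge1$. Its \emph{members} may vanish or be repeated. Given a matching sequence, we write $X_n$ for the coordinate corresponding to a member $X$, and $A_n$ for its kernel if $X=I_2(A)$. The objects $\mu_n$ and $\chi_n$ belong to the $n$th noise. The notation $x_n\approx y_n$ means that $\|x_n-y_n\|\to0$.

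If $Q(\bY)=0$ for a polynomial $Q$ of degree at most two, then $\EE[Q(\bF_n)^2]\to0$. In particular, linear relations between members hold asymptotically. To \emph{record} the product of members $G\in L^{\infty-}$ and $X$, of orders $p'$ and $p$, means to append $J_1(GX),\ldots,J_{p+p'}(GX)\in L^{4+}$ to the list. Then $GX=\EE[GX]+\sum_{k\ge1}J_k(GX)$ is a quadratic relation between members. Projecting its asymptotic version onto the chaoses gives
\begin{equation}\label{eq:record}
J_k(G_nX_n)\approx\big(J_k(GX)\big)_n,\qquad 1\le k\le p+p'.
\end{equation}

\begin{lemma}\label{lem:jordan}
Let $A$ be admissible, let $I_2(A)$ be a member, and let its square be recorded.
\begin{enumerate}[(a)]
\item If $I_2(A')$ and $I_2(A\circ A')$ are members and the product $I_2(A)I_2(A')$ is recorded, then $A_n\circ A_n'\approx(A\circ A')_n$.
\item If $A$ vanishes outside $\cZ_G^2$ and $g_n$ is bounded in $L^2(\mu_n)$, then there are $g_n'\approx A_ng_n$ with $\|\chi_ng_n'\|_\infty\to0$.
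\end{enumerate}
\end{lemma}

\begin{proof}
For any noise and any $I_2(T)\in L^4$ put $a_k=\|J_k(I_2(T)^2)\|^2$ and $\hat T=T\star_2^0T$. Lemma \ref{lem:mult} and \eqref{eq:top} give
\begin{gather*}
a_0=4\|T\|^4,\qquad a_1=16\|T\star_2^1T\|^2,\qquad a_2=2\|4T^2+2\hat T\|^2,\\
a_3=32\|T\star_2^1T\|^2+64\lan \hat T,T^2\ran,\qquad a_4=8\|T\|^4+16\|T^2\|^2 .
\end{gather*}
For $a_3$, note that $T\,\tld\star_1^0T$ is the average of $\chi(x)T(x,y)T(x,z)$ over the three choices of the repeated variable. It follows that
\[
8\|\hat T\|^2=4a_0+a_1+a_2-\tfrac12a_3-2a_4\le4\,\EE[I_2(T)^4].
\]
By \eqref{eq:record}, the numbers $a_k$ for $A_n$ converge to those for $A$. Hence $\|\hat A_n\|\to\|\hat A\|=0$, while $\|\hat A_n'\|$ is bounded. Thus $\|A_n\star_2^0A_n'\|^2\le\|\hat A_n\|\,\|\hat A_n'\|\to0$, and (a) follows from \eqref{eq:AA} and \eqref{eq:record}.

In (b), the convergence of $a_1$ shows that $\|A_n\star_2^1A_n\|\to0$. Since $\chi_n|A_ng_n|^2\le\|g_n\|^2\,A_n\star_2^1A_n$ pointwise, we have $\varepsilon_n:=\|\chi_nA_ng_n\|_4\to0$. Replace $A_ng_n$ by zero on the set where $\chi_n|A_ng_n|>\varepsilon_n$. This changes it by at most $\varepsilon_n$ in $L^2$.
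\end{proof}

Consider an identity between expressions which are built from kernels of members in $W_2\cap L^{\infty-}$ by linear combinations and by products $\circ$ having an admissible factor. To \emph{impose} the identity means to append the integrals of all intermediate expressions and to record the products required in Lemma \ref{lem:jordan}. By induction, the identity then holds up to $\approx$ for the kernels of every matching sequence. Note that $2A^2=A\circ A$ and $2AA'A=A\circ(A\circ A')-A^2\circ A'$.

Next, we compare integrals belonging to different noises. Let $\cA$ be the linear span of all $h_k$ and $e_k^a$. It is closed under the product $(g,g')\mapsto\chi gg'$. A \emph{frame} is a sequence of linear maps $\iota_n\colon\cA\to L^2(\mu_n)$ such that, for all $g,g'\in\cA$,
\begin{itemize}
\item[(F1)] $\lan\iota_ng,\iota_ng'\ran\to\lan g,g'\ran$;
\item[(F2)] $\chi_n\,\iota_ng\;\iota_ng'\approx\iota_n(\chi gg')$;
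\item[(F3)] $\sup_n\|\chi_n\,\iota_ng\|_\infty<\infty$.
\end{itemize}
Let $\cP$ be the span of the constants and of all $I_p(g_1\otimes\cdots\otimes g_p)$ with $g_i\in\cA$. It is dense in $L^2$. We extend $\iota_n$ linearly to $\cP$ by $\iota_n1=1$ and $\iota_nI_p(g_1\otimes\cdots\otimes g_p)=I_p(\iota_ng_1\otimes\cdots\otimes\iota_ng_p)$.

An $L^2$-bounded sequence $X_n$ of integrals of order $p$ converges \emph{weakly} to $X\in W_p$ if $\EE[X_n\,\iota_nZ]\to\EE[XZ]$ for all $Z\in\cP$. It converges \emph{strongly} if, moreover, $\|X_n\|\to\|X\|$. Then $\|X_n-\iota_nZ\|\to\|X-Z\|$ for all $Z\in\cP$. We use the same words for the kernels.

These notions need only (F1), and they do not change if each $\iota_ng$ is altered by a null sequence. The usual Hilbert space arguments apply. Bounded sequences have weakly convergent subsequences, norms are weakly lower semicontinuous, and the scalar product of a weakly and a strongly convergent sequence converges. Approximation by finite-rank kernels shows that strong convergence is preserved by $(A,A')\mapsto A\circ A'$ and $(A,g)\mapsto Ag$. Finally, the equality case of the Cauchy-Schwarz inequality gives the following criterion:
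\begin{equation}\label{eq:norm}
\begin{gathered}
\text{if $\|X_n\|\to\|X\|$ and $\EE[\bar XX]=\EE[X^2]$ for every weak limit point $\bar X$,}\\
\text{then $X_n\to X$ strongly.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:frame}
Let $(\iota_n)$ be a frame.
\begin{enumerate}[(a)]
\item Finitely many strongly convergent sequences converge jointly in distribution to their limits.
\item If $G_n\to G$ strongly, $X_n\to X$ weakly, and both sequences are bounded in $L^4$, then $G,X\in L^4$ and $J_k(G_nX_n)\to J_k(GX)$ weakly for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mult}, the product $I_1(g)I_p(g_1\otimes\cdots\otimes g_p)$ equals
\[
I_{p+1}(g\otimes g_1\otimes\cdots\otimes g_p)+\sum_{i}I_p\Big(\chi gg_i\otimes\bigotimes_{j\ne i}g_j\Big)+\sum_i\lan g,g_i\ran I_{p-1}\Big(\bigotimes_{j\ne i}g_j\Big).
\]
Hence $\cP$ is the algebra generated by the $I_1(g)$, $g\in\cA$. The cumulants of $I_1(g)$ are $0$, $\|g\|^2$ and $\int\chi g^j\,\dint\mu$ for $j\ge3$. So the same recursion, together with (F1) and (F3), shows that $\iota_nZ$ is bounded in every $L^r$ for $Z\in\cP$. By (F1) and (F2) it also shows that $I_1(\iota_ng)\,\iota_nZ\approx\iota_n(I_1(g)Z)$. By interpolation and induction,
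\begin{equation}\label{eq:hom}
\iota_nZ\;\iota_nZ'-\iota_n(ZZ')\to0\quad\text{in every $L^r$, for all }Z,Z'\in\cP .
\end{equation}
Since $\iota_n$ preserves expectations, all mixed moments of such variables converge. The law of $I_1(g)$ is determined by its moments. Thus the $I_1(\iota_ng)$ converge jointly in distribution by the Cram\'er-Wold device, and by \eqref{eq:hom} so do the $\iota_nZ$. Approximation in $L^2$ gives (a).

In (b) we have $|\EE[XZ]|\le\sup_n\|X_n\|_4\,\|Z\|_{4/3}$ for $Z\in\cP$. Hence $X\in L^4$, and likewise $G\in L^4$. For $Z,Z'\in\cP$, \eqref{eq:hom} gives $\EE[X_n\,\iota_nZ'\,\iota_nZ]\to\EE[XZ'Z]$, while
\[
\big|\EE[X_n(G_n-\iota_nZ')\,\iota_nZ]\big|\le\|X_n\|_4\,\|G_n-\iota_nZ'\|\,\|\iota_nZ\|_4 .
\]
Letting $Z'\to G$ in $L^2$, we obtain $\EE[G_nX_n\,\iota_nZ]\to\EE[GXZ]$. This is the claim, because $\iota_n$ commutes with $J_k$.
\end{proof}

Since second moments converge along a matching sequence, \eqref{eq:record} and Lemma \ref{lem:frame}(b) have the following consequence, for any frame:
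\begin{equation}\label{eq:closure}
\begin{gathered}
\text{strong convergence $X_n\to X$ passes from members to those members which}\\
\text{are their linear combinations or components of their recorded products.}
\end{gathered}
\end{equation}

\subsection{Construction of a frame}

\begin{proposition}\label{prop:base}
There is a list $\bY^0$ containing all $N_0^a$, $I_2(D_a)$, $I_2(S_a)$, $I_2(B)$ and $I_2(L)$ with the following property. For every matching sequence there is a frame such that $X_n\to X$ strongly for all members $X$.
\end{proposition}

\begin{proof}
Start with the variables named in the statement and record the products $I_2(D_a)N_0^a$. For each $(D,S)=(D_a,S_a)$ impose
\begin{equation}\label{eq:rel1}
5DSD=2D^2\circ S,\qquad 4DS^2D-2(DSD)\circ S+SD^2S=\tfrac94D^4 .
\end{equation}
With $\alpha=\frac23(2SD-DS)$, these identities are the expanded forms of $2D\alpha=\alpha D$ and $\alpha^*\alpha=D^4$, so they hold by \eqref{eq:alpha}. Impose also
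\begin{equation}\label{eq:rel2}
B^2=D_0^2,\qquad D_0L^2D_0=D_0^4,\qquad D_\Sigma LD_\Sigma=0 .
\end{equation}
In the Poisson case, some further members are appended in Step 4. Fix a matching sequence.

\emph{Step 1: An asymptotically orthonormal system.} Fix $a$ and drop it from the notation. Let $e_{0,n}$ be the kernel of the coordinate corresponding to $N_0$. Then $\|e_{0,n}\|\to1$, and $D_ne_{0,n}\approx e_{0,n}$ by \eqref{eq:Ah}. Put
\[
\alpha_n=\tfrac23(2S_nD_n-D_nS_n),\qquad e_{k+1,n}=4^k\alpha_ne_{k,n}.
\]
By \eqref{eq:rel1} we have $2D_n\alpha_n\approx\alpha_nD_n$ and $\alpha_n^*\alpha_n\approx D_n^4$. Induction on $k$ gives
\[
D_ne_{k,n}\approx2^{-k}e_{k,n},\qquad\|e_{k,n}\|\to1 .
\]
As $D_n$ is self-adjoint, $\lan e_{j,n},e_{k,n}\ran\to0$ for $j\ne k$. For $a\ne b$ we have $\|D_{a,n}D_{b,n}\|^2=\lan D_{a,n}^2,D_{b,n}^2\ran\to\lan D_a^2,D_b^2\ran=0$. Hence $D_{b,n}e^a_{k,n}\approx0$ and $\lan e^a_{j,n},e^b_{k,n}\ran\to0$.

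Put $h_{k,n}=2^kL_ne^0_{k,n}$. Taking matrix entries in the last two identities of \eqref{eq:rel2} shows that the $h_{k,n}$ are asymptotically orthonormal and asymptotically orthogonal to all $e^a_{j,n}$. Thus the linear maps $e_k^a\mapsto e^a_{k,n}$, $h_k\mapsto h_{k,n}$ satisfy (F1).

\emph{Step 2: Strong convergence.} We have $\lan D_ne_{k,n},e_{k,n}\ran\to2^{-k}$ and $\lan L_ne^0_{k,n},h_{k,n}\ran\to2^{-k}$. Moreover,
\[
4^{-k}+o(1)=\lan\alpha_ne_{k,n},e_{k+1,n}\ran=2^{-k}\lan S_ne_{k,n},e_{k+1,n}\ran+o(1).
\]
So every non-zero matrix entry of $D_a$, $S_a$ and $L$ is the limit of the corresponding entries. By \eqref{eq:norm}, the kernels $D_{a,n}$, $S_{a,n}$ and $L_n$ converge strongly to $D_a$, $S_a$ and $L$.

Now let $a=0$ and consider $B=\beta D$. Since $B_n^2\approx D_n^2$, the operators $B_n$ and $D_n^2$ commute asymptotically. Therefore
\[
r_n=B_ne_{k,n}-\lan B_ne_{k,n},e_{k,n}\ran e_{k,n}
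\]
satisfies $D_n^2r_n\approx4^{-k}r_n$ and $\lan r_n,e_{j,n}\ran\to0$ for all $j$. The latter property and the strong convergence of $D_n$ imply $D_nr_n\approx0$, whence $r_n\approx0$. Since $\|B_ne_{k,n}\|\to2^{-k}$, every weak limit point $\bar B$ of $B_n$ has entries $\lan\bar Be_k,e_k\ran=2^{-k}\bar\beta_k$ with $\bar\beta_k\in\{-1,1\}$. Convergence of the covariances gives
\[
\sum_k4^{-k}\bar\beta_k=\lan\bar B,D\ran=\lim_{n\to\infty}\lan B_n,D_n\ran=\sum_k4^{-k}\beta_k .
\]
As $\sum_{j>k}4^{-j}<4^{-k}$, we conclude that $\bar\beta_k=\beta_k$ for all $k$. By \eqref{eq:norm}, $B_n\to B$ strongly.

\emph{Step 3: The Gaussian directions.} Apply Lemma \ref{lem:jordan}(b) to $e^a_{k,n}\approx2^kD_{a,n}e^a_{k,n}$. We obtain functions $\iota_ne_k^a\approx e^a_{k,n}$ with $\|\chi_n\,\iota_ne_k^a\|_\infty\to0$. In the Gaussian case, the same lemma applied to $L$ gives $\iota_nh_k\approx h_{k,n}$ with the same property, and then (F2) and (F3) hold.

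\emph{Step 4: The Poisson directions.} In the Poisson case, let
\[
L'=(L\circ D_0)\circ D_0,\qquad K(x,y)=(h_0(x)+h_0(y))L'(x,y).
\]
Both operators exchange $H_0$ and $H_*$ and vanish on the other $H_a$. We have $L'e_k^0=8^{-k}h_k$ and, by \eqref{eq:cheb} and \eqref{eq:alpha},
\begin{equation}\label{eq:K}
Ke_k^0=8^{-k}\big(h_k-\tfrac12h_{k+1}-\tfrac12h_{k-1}\big)=L\big(D_0^2-\alpha_0-\tfrac1{16}\alpha_0^*\big)e_k^0 .
\end{equation}
For $A,A'\in\{D_0,S_0\}$, the symmetric operator $(L\circ A)\circ A'$ exchanges $H_0$ and $H_*$ and equals $LAA'$ on $H_0$. Hence $K$ is a linear combination of such operators. We append $I_1(h_0)$, $I_2(L')$ and $I_2(K)$, impose the definition of $L'$ and this representation of $K$, and record $I_2(L)N_0^0$ and $I_2(L')I_1(h_0)$.

Let $u_n$ be the kernel of the coordinate corresponding to $I_1(h_0)$, and put $v_n=\chi_nu_n$. By \eqref{eq:Ah}, $u_n\approx h_{0,n}$. By Step 2, $L'_n\to L'$ and $K_n\to K$ strongly. So \eqref{eq:mulh} shows that the kernel $(v_n(x)+v_n(y))L_n'(x,y)$ converges strongly to $K$. This kernel maps $g=\iota_ne_k^0$ to $v_n\,L_n'g+L_n'(v_ng)$, and $\|v_ng\|\le\|u_n\|\,\|\chi_ng\|_\infty\to0$. Put $g_{k,n}=8^kL_n'\iota_ne_k^0\approx h_{k,n}$ and $g_{-1,n}=0$. Then \eqref{eq:K} gives
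\begin{equation}\label{eq:rec}
2(1-v_n)g_{k,n}\approx g_{k+1,n}+g_{k-1,n},\qquad k\ge0 .
\end{equation}

Let $E_n=\{v_n\notin(0,2)\}$ and $\tau_k=\limsup_n\|g_{k,n}\mathbf 1_{E_n}\|\in[0,1]$. Since $|1-v_n|\ge1$ on $E_n$, relation \eqref{eq:rec} implies $2\tau_k\le\tau_{k+1}+\tau_{k-1}$. A bounded non-negative convex sequence with $\tau_{-1}=0$ vanishes. Hence $g_{k,n}\mathbf 1_{E_n}\approx0$ for all $k$.

Define $w_n=v_n\mathbf 1_{E_n^c}=u_n\mathbf 1_{E_n^c}$, and $\iota_nh=h(w_n)$ for polynomials $h$ vanishing at $0$. Then $\iota_nh_0\approx g_{0,n}$. Since $v_n$ is bounded on $E_n^c$, induction based on \eqref{eq:cheb} and \eqref{eq:rec} yields $\iota_nh_k\approx g_{k,n}\approx h_{k,n}$ for all $k$. The function $w_n$ takes values in $[0,2]$ and vanishes where $\chi_n=0$, and the map $h\mapsto h(w_n)$ is multiplicative. Together with Step 3, this proves (F2) and (F3).

In both cases we have obtained a frame by changing the maps of Step 1 by null sequences. The strong convergence of all remaining members follows from \eqref{eq:closure}.
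\end{proof}

\subsection{Linear equations}

From now on all lists contain $\bY^0$. For a matching sequence we always use the frame which Proposition \ref{prop:base} attaches to its $\bY^0$-part. A variable is \emph{forced} if it belongs to a list such that $X_n\to X$ strongly for every member $X$ and every matching sequence. Finitely many such lists can be joined. By \eqref{eq:closure}, linear combinations of forced variables of the same order are forced. So is $J_k(GX)$, $k\ge1$, if $G\in L^{\infty-}$ and $X$ are forced.

\begin{lemma}\label{lem:linear}
Consider a finite system of linear equations for finitely many unknowns in $W_p$. Suppose that the right-hand sides are forced, and that the coefficients are polynomials in operators $\partial_A$ with $A$ admissible and $I_2(A)$ forced. Let $(X^j)_j$ be a solution with all $X^j\in L^{4+}$, such that every other solution has a strictly larger value of $\sum_j\|X^j\|^2$. Then the $X^j$ are forced.
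\end{lemma}

\begin{proof}
Join the lists of the right-hand sides and of the $I_2(A)$, and append the $X^j$. For each term $\partial_{A^r}\cdots\partial_{A^1}X^j$ of the system, record the product of $I_2(A^1)$ and $X^j$, then the product of $I_2(A^2)$ and $J_p(I_2(A^1)X^j)$, and so on. By \eqref{eq:partial}, the equations become linear relations between members.

Take a matching sequence and a subsequence along which each $X^j_n$ has a weak limit $\bar X^j$. By \eqref{eq:record}, Lemma \ref{lem:frame}(b) and \eqref{eq:partial}, the coordinate corresponding to the member $2^r\partial_{A^r}\cdots\partial_{A^1}X^j$ converges weakly to $2^r\partial_{A^r}\cdots\partial_{A^1}\bar X^j$. Thus $(\bar X^j)_j$ solves the system. Since $\|\bar X^j\|\le\|X^j\|$, it equals $(X^j)_j$. Hence $X^j_n\to X^j$ strongly, and \eqref{eq:closure} takes care of the other new members.
\end{proof}

For $\cC\subset\{0,\ldots,q\}$ we identify $M_\cC=\bigotimes_{a\in\cC}H_a$ with a subspace of $W_{|\cC|}\cap L^{\infty-}$, by sending $\bigotimes_ae^a_{k_a}$ to $\prod_aN^a_{k_a}$. An operator on $H_a$ acts on the corresponding factor.

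\begin{lemma}\label{lem:shift}
Let $0\in\cC$. Consider a finite system of linear equations in $M_\cC$ with forced right-hand sides, whose coefficients are polynomials in $\sigma_a,\sigma_a^*$, $a\in\cC$, and the chosen sign operators. If it has exactly one solution, then the components of this solution are forced.
\end{lemma}

\begin{proof}
The operator $\Delta=\prod_{a\in\cC}D_a^2$ is injective on $M_\cC$ and commutes with each $\sigma_a$, $\sigma_a^*$ and $\beta$ up to a non-zero scalar. Moreover, $D_a^2\sigma_a=\frac14\alpha_a$, $D_a^2\sigma_a^*=\alpha_a^*$ and $D_0^2\beta=D_0B$. Multiplying the system by a high power of $\Delta$ therefore gives an equivalent one, whose coefficients are polynomials in the $D_a$, $S_a$ and $B$.

For each of these kernels $A$, the operator $\partial_A$ leaves $M_\cC$ invariant and acts on it as $A$. So the new system extends to $W_{|\cC|}$. Being self-adjoint, $\partial_A$ commutes with the projection onto $M_\cC$. Hence every solution in $W_{|\cC|}$ projects onto the given one, and Lemma \ref{lem:linear} applies.
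\end{proof}

\subsection{Decoding a kernel}\label{sec:decode}

Let $F=I_p(f)$, with $f$ symmetric, be one of the $F_i$. We choose $2p+4$ sign operators and show that $F$ is forced. After scaling we may assume that $\|f\|\le1$. For $\bk\in\NN_0^p$ put
\[
f(\bk)=\lan f,h_{k_1}\otimes\cdots\otimes h_{k_p}\ran,\qquad e_\bk=e^1_{k_1}\otimes\cdots\otimes e^p_{k_p},
\]
and write $|\cdot|$ for the sum of the coordinates of a lattice point. Choose digits $c(j,\bk)\in\{-1,0,1\}$ with
\[
2^{-|\bk|}f(\bk)=\sum_{j\ge0}2^{-j}c(j,\bk).
\]

Enumerate $\NN_0^{p+1}$ so that $|\cdot|$ is non-decreasing. Join consecutive points $z,z'$ by unit steps, first increasing from $z$ to the coordinatewise maximum of $z$ and $z'$, and then decreasing to $z'$. This gives a path $\gamma_s=(j_s,\bk_s)$, $s\ge0$, which starts at $0$ and visits every point. It satisfies $|\gamma_s|>R$ for $s>(2R+1)(R+1)^{p+1}$. Therefore the norms of
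\[
x_s=2^{-|\gamma_s|}e_{\bk_s}\qquad\text{and}\qquad y_s=\sum_{t\ge s}c_tx_t
\]
decay faster than any power of $s$. Here $c_t=c(\gamma_t)$ if $t$ is the time of the first visit to $\gamma_t$, and $c_t=0$ otherwise. By construction,
\begin{equation}\label{eq:y0}
y_0=\sum_\bk4^{-|\bk|}f(\bk)\,e_\bk .
\end{equation}

We have $x_{s+1}=T_sx_s$, where $T_s$ is one of the $2p+2$ operators $\frac12\mathrm{Id}$, $2\,\mathrm{Id}$, $\frac12\sigma_a$, $2\sigma_a^*$ $(1\le a\le p)$, according to the direction of the step. For each such operator $T$, let $\Pi_T$ be the projection of $H_0$ onto the closed span of the $e_s^0$ with $T_s=T$. Define $\Pi_\pm$ in the same way by the condition $c_s=\pm1$. Our sign operators are the operators $2\Pi-\mathrm{Id}$ for these $2p+4$ projections.

The elements $X=\sum_se^0_s\otimes x_s$ and $X'=\sum_se_s^0\otimes y_s$ of $M_{\{0,\ldots,p\}}$ solve
\[
X-\sum_T\sigma_0\Pi_TT\,X=N_0^0N_0^1\cdots N_0^p,\qquad(\mathrm{Id}-\sigma_0^*)X'-(\Pi_+-\Pi_-)X=0 .
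\]
The first equation determines the components of $X$ recursively. The second then determines $X'$, since a constant square-summable sequence vanishes. The right-hand sides are forced. By Lemma \ref{lem:shift}, $X'$ is forced, and so is $y_0=J_p(N_0^0X')$.

It remains to pass from $y_0$ to $F$. For $1\le a\le p$, the only solution $Z\in M_{\{0,a\}}$ of $(\mathrm{Id}-\frac12\sigma_0\sigma_a)Z=2N_0^0N_0^a$ is $I_2(L_a)$, where
\[
L_a=\sum_{k\ge0}2^{-k}(e_k^0\otimes e_k^a+e_k^a\otimes e_k^0).
\]
So $I_2(L_a)$ is forced. We claim that $Z=F$ is the only solution in $W_p$ of
\begin{equation}\label{eq:final}
\partial_{D_\Sigma}Z=0,\qquad(\partial_{L_p}\partial_L)\cdots(\partial_{L_1}\partial_L)Z=p!\,y_0 .
\end{equation}
Since $D_\Sigma\ge0$ has null space $H_*$, the first equation says that $Z=I_p(g)$ with a symmetric $g\in H_*^{\otimes p}$. In the second equation, the factor $\partial_{L_a}\partial_L$ then replaces one of the remaining tensor factors $h_k$ by $4^{-k}e_k^a$, summed over all choices. So the left-hand side equals $p!\sum_\bk4^{-|\bk|}g(\bk)e_\bk$. By \eqref{eq:y0}, the system \eqref{eq:final} holds if and only if $g=f$. Lemma \ref{lem:linear} now shows that $F$ is forced.

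\subsection{End of the proof}

Include the sign operators of all the $F_i$ in the construction of $\bY^0$, join the lists which force $F_1,\ldots,F_m$, and put these variables first. The resulting vector $\bY$ satisfies (a), and (b) follows from Lemma \ref{lem:frame}(a). The number and the form of the relations used above depend only on $q_1,\ldots,q_m$ and on whether we are in the Gaussian or the Poisson case. Padding with vanishing members removes the latter dependence. Every recorded product has one factor of order at most $2$ and one of order at most $q+1$, so no order exceeds $q+3$.

For (c), condition as in the proof of Lemma \ref{lem:mult}. This approximates each $Y_i$ in $L^4$ by a finite sum of terms $I_j(e_{i_1}\otimes\cdots\otimes e_{i_j})X$. Here $e_1,\ldots,e_K$ are orthonormal functions on $\cZ_G$, and $X\in L^4$ is a Poisson integral of order $q_i-j$, a constant if $j=q_i$. Replace the Gaussian measure by an independent compensated Poisson measure, and the $e_l$ by the normalized indicators of disjoint sets of measure $n$. The terms become Poisson integrals of order $q_i$. On the span of the $e_l$, this replacement satisfies (F1)--(F3). By \eqref{eq:hom} and independence, the mixed moments up to order four converge, as $n\to\infty$, to those of the conditioned vector. A diagonal argument completes the proof of Theorem \ref{thm:main}.\qed

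\section{Proof of Theorem \ref{thm:wishart}}\label{sec:wishart}

\subsection{Preparatory steps}

We use the spectral method of Ledoux \cite{Led} in the form given to it by D\"obler and Peccati \cite{DP1}. The new point is that the relations between non-commuting matrices exclude jumps.

Put $\Xi=\sum_{j=0}^{2q}(1-\frac j{2q})J_j$, so that $0\le\Xi\le\mathrm{Id}$. For $X,Y\in W_q\cap L^4$, the variable $q\,\Xi(XY)$ is the carr\'e du champ of $X$ and $Y$, and
\begin{gather}
\tfrac12\rho(X)=3\,\EE[X^2\,\Xi(X^2)]-\EE[X^4],\label{eq:rho}\\
\big|\EE[Xe^{iY}]-i\,\EE[\Xi(XY)e^{iY}]\big|\le\|X\|\,\rho(Y)^{1/2}.\label{eq:ibp}
\end{gather}
Identity \eqref{eq:rho} is taken from \cite[Lemma 3.2]{DP1} and holds in this generality by \cite[Proposition 1.10]{Z1}.

To see \eqref{eq:ibp}, let the kernels first be bounded and supported in $B^q$ with $\mu(B)<\infty$. Integration by parts, \cite[Proposition 2.6]{DP1} and the Mecke formula give
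\begin{align*}
q\,\EE[Xe^{iY}]&=\int\EE\big[e^{iY}D_z^+X\,(e^{iD_z^+Y}-1)\big]\,\mu(\dint z),\\
q\,\EE[\Xi(XY)e^{iY}]&=\frac12\int\EE\big[e^{iY}D_z^+X\,D_z^+Y\,(1+e^{iD_z^+Y})\big]\,\mu(\dint z).
\end{align*}
Now use $|e^{is}-1-\frac{is}2(1+e^{is})|\le s^2$, the Cauchy-Schwarz inequality and $\int\EE[(D_z^+X)^2]\,\mu(\dint z)=q\|X\|^2$. Integrals with such kernels are dense in $W_q\cap L^4$ for the $L^4$-norm by \cite[Theorem 1.7]{Z1}, and $\rho$ is continuous for this norm by \eqref{eq:rho}. This proves \eqref{eq:ibp}.

In what follows, $\xi$, $\zeta$ and $\omega$ denote symmetric $k\times k$ matrices of bounded norm, and the constants in $O(\cdot)$ depend only on $k$ and $\nu$. Write $F(\xi)=\tr\xi\bF=I_q(f_\xi)$. The joint cumulants of orders two, three and four of the variables $\tr\xi_j\bV$ are
\[
2\nu\tr\xi_1\xi_2,\qquad8\nu\tr\xi_1\xi_2\xi_3,\qquad16\nu\tr(\xi_1\xi_2\xi_3\xi_4+\xi_1\xi_2\xi_4\xi_3+\xi_1\xi_3\xi_2\xi_4).
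\]
Those of the $F(\xi_j)$ differ from these by $O(\delta)$. Define the symmetric bilinear maps
\[
\Lambda(\xi,\zeta)=\sum_{j=1}^{2q-1}J_j\big(F(\xi)F(\zeta)\big),\qquad R(\xi,\zeta)=\Lambda(\xi,\zeta)-2F(\xi\circ\zeta).
\]
The second and third cumulants show that
\begin{equation}\label{eq:orth}
\EE[R(\xi,\zeta)F(\omega)]=O(\delta).
\end{equation}

\begin{lemma}\label{lem:relation}
If $\xi\zeta+\xi'\zeta'=0$, then
\[
\|R(\xi,\zeta)\|^2+\|R(\xi',\zeta')\|^2+2\,\EE[R(\xi,\zeta')R(\xi',\zeta)]\le O(\delta).
\]
\end{lemma}

\begin{proof}
Let $b(\xi,\zeta)=\big(q!\binom qr f_\xi\star_r^rf_\zeta\big)_{r=1}^{q-1}$, an element of $\bigoplus_{r=1}^{q-1}L^2(\mu^{2q-2r})$. By Lemma \ref{lem:mult} and \eqref{eq:top}, the joint cumulant of $F(\xi_1),\ldots,F(\xi_4)$ equals
\[
\EE[\Lambda(\xi_1,\xi_2)\Lambda(\xi_3,\xi_4)]+\lan b(\xi_1,\xi_3),b(\xi_4,\xi_2)\ran .
\]
By \eqref{eq:orth}, the first term is $\EE[R(\xi_1,\xi_2)R(\xi_3,\xi_4)]+16\nu\tr(\xi_1\xi_2\xi_3\xi_4+\xi_1\xi_2\xi_4\xi_3)+O(\delta)$. Hence
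\[
\EE[R(\xi_1,\xi_2)R(\xi_3,\xi_4)]+\lan b(\xi_1,\xi_3),b(\xi_4,\xi_2)\ran=16\nu\tr\big(\xi_1\xi_3(\xi_4\xi_2)^{\mathsf T}\big)+O(\delta).
\]
Sum this over $(\xi_1,\xi_3),(\xi_4,\xi_2)\in\{(\xi,\zeta),(\xi',\zeta')\}$. The traces add up to zero, and the terms involving $b$ add up to $\|b(\xi,\zeta)+b(\xi',\zeta')\|^2\ge0$.
\end{proof}

\subsection{The jumps are negligible}

Let $u\in\mathbb R^k$ be a unit vector. As $k\ge2$, there is a unit vector $v\perp u$. Put
\[
\omega_0=uu^{\mathsf T}+vv^{\mathsf T},\qquad\omega_1=uu^{\mathsf T}-vv^{\mathsf T},\qquad\omega_2=uv^{\mathsf T}+vu^{\mathsf T},\qquad R_{ij}=R(\omega_i,\omega_j).
\]
We apply Lemma \ref{lem:relation} three times. The relations $(\omega_0+\omega_j)(\omega_0-\omega_j)=0$ give $\|R_{00}-R_{jj}\|^2=O(\delta)$ for $j=1,2$. The relation $\omega_1\omega_2+\omega_2\omega_1=0$ gives $\EE[R_{11}R_{22}]\le O(\delta)$. Hence
\[
\|R_{11}\|^2+\|R_{22}\|^2=\|R_{11}-R_{22}\|^2+2\,\EE[R_{11}R_{22}]=O(\delta),
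\]
and also $\|R_{00}\|^2=O(\delta)$. Finally, $\omega_0\omega_1-\omega_1\omega_0=0$ gives $\|R_{01}\|^2\le\EE[R_{00}R_{11}]+O(\delta)=O(\delta)$. Since $uu^{\mathsf T}=\frac12(\omega_0+\omega_1)$, we have shown that $\|R(P,P)\|^2=O(\delta)$ for every orthogonal projection $P$ of rank one.

Now insert $\Lambda(\xi,\xi)=4F(\xi^2)+R(\xi,\xi)$ into \eqref{eq:rho}. Using \eqref{eq:orth} and the fact that $\Xi=\frac12$ on $W_q$, we get
\[
\tfrac12\rho(F(\xi))=3\Big(16\nu\tr\xi^4+\EE[R(\xi,\xi)\,\Xi R(\xi,\xi)]\Big)-48\nu\tr\xi^4+O(\delta),
\]
that is,
\begin{equation}\label{eq:rhoR}
\rho(F(\xi))=6\,\EE[R(\xi,\xi)\,\Xi R(\xi,\xi)]+O(\delta).
\end{equation}
Thus $\rho(F(P))=O(\delta)$. Since $\rho^{1/4}$ is a seminorm, the spectral decomposition of $\xi$ yields $\rho(F(\xi))=O(\delta)$ for all $\xi$. This is the first bound of the theorem.

\subsection{The characteristic function}

Since $\Xi^2\le\Xi$, relation \eqref{eq:rhoR} now implies $\|\Xi R(\xi,\xi)\|=O(\sqrt\delta)$ for all $\xi$. By polarization,
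\[
\big\|\Xi\big(F(\xi)F(\zeta)\big)-2\nu\tr\xi\zeta-F(\xi\circ\zeta)\big\|=O(\sqrt\delta).
\]
Write $\xi=\sum_{j=1}^k\lambda_jP_j$ with mutually orthogonal projections of rank one, and let $\psi(t)=\EE[e^{itF(\xi)}]$. Inequality \eqref{eq:ibp} with $X=F(P_j)$ and $Y=tF(\xi)$ gives
\[
(1-2it\lambda_j)\,\EE[F(P_j)e^{itF(\xi)}]=2i\nu t\lambda_j\psi(t)+O\big(\sqrt\delta\,(t+t^2)\big).
\]
Consequently,
\[
\psi'(t)=a(t)\psi(t)+O\big(\sqrt\delta\,(t+t^2)\big),\qquad a(t)=-\sum_{j=1}^k\frac{2\nu t\lambda_j^2}{1-2it\lambda_j}.
\]
The characteristic function $\prod_je^{-i\nu t\lambda_j}(1-2it\lambda_j)^{-\nu/2}$ of $\tr\xi\bV$ solves this equation without the error term. As $\operatorname{Re}a(t)\le0$ for $t\ge0$, variation of constants gives the second bound. The last assertion of Theorem \ref{thm:wishart} follows from L\'evy's continuity theorem.\qed

\end{document}
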